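# GIST at Linear Width: Matching Bounds in the Number of Synchronization Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph independent subnetwork training (GIST) splits the hidden neurons of a graph convolutional network (GCN) at random among $m$ workers, lets each worker take $\zeta$ local steps, and repeats this for $T$ rounds. Wolfe et al. gave a convergence guarantee for two-layer ReLU GCNs whose width $d_1$ grows like $m^4\zeta^2T^2$. We prove that, for fixed data, width $\tilde O(m(m+T))$ suffices for the same algorithm, for every $\zeta$. The guarantee allows a larger step size, has a faster rate, and needs neither balanced degrees nor an invertible aggregation matrix. We also prove a matching lower bound. On a one-node graph with many local steps, repartitioning kills all but $O(m)$ neurons within $\tilde O(d_1/m)$ rounds, and the training error is then bounded below by a constant. For $T\ge m$, the width needed for a guarantee that is uniform in $\zeta$ is therefore $\tilde\Theta(mT)$.

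## 1 Introduction

A wide GCN (Kipf & Welling, 2017) may not fit on one device. GIST (Wolfe et al., 2021) trains such a model through narrow, disjoint sub-GCNs. These run independently on separate workers and are periodically reassembled and redrawn. The method saves communication when each worker takes many steps between synchronizations.

The existing theory charges heavily for these steps. Let $n$ be the number of nodes, $d$ the input dimension, $\bar A$ the aggregation matrix, $\lambda_0$ the least eigenvalue of the limiting sub-GCN kernel, and $\delta$ the failure probability. For $\gamma\in(0,1)$, Theorem 1 of Wolfe et al. (arXiv version) requires

$$d_1=\Omega\Big(\frac{n^3\zeta^2T^2}{\delta^2\gamma(1-\gamma)^2\lambda_0^4}\Big(n+\frac d{m^2}\|\bar A^2\|_{1,1}\Big)\Big),\qquad \eta=O\Big(\frac{\lambda_0}{n^2\|\bar A^2\|_{1,1}}\Big).\tag{1}$$

It states that the expected squared error contracts by $\gamma+(1-\gamma)(1-\eta\lambda_0/2)^\zeta$ per round, up to an additive term of order $\zeta nd\|\bar A^2\|_{1,1}/(\gamma d_1)$. For ordinary gradient descent, the required width does not depend on the length of training (Du et al., 2019). It is natural to ask how much of the factor $\zeta^2T^2$ is needed.

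**This paper.** The factor $\zeta^2$ and one factor of $T$ can be removed, and the remaining factor of $T$ is then necessary. We leave the algorithm and its initialization unchanged. Our contributions are as follows.

- We prove linear convergence to a neighborhood at a width that is linear in $T$ up to logarithms, uniform in $\zeta$, and polylogarithmic in $1/\delta$. The neighborhood vanishes as $d_1\to\infty$ and decays exponentially in $\zeta$.
- We allow every step size up to the inverse of the top kernel eigenvalue, and we allow singular kernels.
- We prove that a width of order $mT$ is necessary, up to logarithms, for any guarantee that is uniform in $\zeta$. The lower bound concerns the training error itself, so it does not depend on the method of analysis.

## 2 What does GIST compute?

**Architecture.** We use the model analyzed by Wolfe et al. Let $X\in\mathbb R^{n\times d}$ hold the node features, let $y\in\mathbb R^n$ hold the labels, and let $\hat X=\bar AX$ have rows $\hat x_i$. With $\sigma$ the ReLU, put

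$$h(\theta)=\bar A\sigma(\hat X\theta),\qquad J(\theta)=\bar A\,\mathrm{diag}(\mathbb I\{\hat X\theta\ge0\})\,\hat X ,$$

so that $h(\theta)=J(\theta)\theta$. The hidden weights $\Theta=(\theta_1,\dots,\theta_{d_1})$ start as independent $\mathcal N(0,I)$ vectors. The output weights $a_r$ are independent uniform signs and stay fixed.

**Constructing sub-GCNs.** In round $t$, each neuron is sent to one of $m\ge2$ workers, independently and uniformly. Worker $j$ receives the set $S_{t,j}$ and computes

$$\hat y^{(j)}=d_1^{-1/2}\sum_{r\in S_{t,j}}a_rh(\theta_r).$$

**Training and aggregation.** Each worker performs $\zeta$ full-batch steps

$$\theta_r\leftarrow\theta_r-\frac{\eta\,a_r}{\sqrt{d_1}}J(\theta_r)^\top(\hat y^{(j)}-y),\qquad r\in S_{t,j}.\tag{2}$$

The resulting weights form $\Theta_{t+1}$. The global prediction is

$$\hat y(t)=\frac1{m\sqrt{d_1}}\sum_ra_rh(\theta_{t,r}).$$

For any partition, this is the average of the $m$ sub-GCN outputs.

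## 3 Related Work

**Subnetwork training.** Independent subnetwork training is due to Yuan et al. (2019). The closest analyses are those of Wolfe et al. and of Liao & Kyrillidis (2022), who treat shallow ReLU networks with random masks. Both give linear convergence to a neighborhood, at a width that grows with the number of rounds. We take from them the masked kernel and the averaging identity above. Shulgin & Richtárik (2023) study the method on quadratics. Mianjy & Arora (2020) analyze dropout, and Kolomvaki et al. (2026) analyze Gaussian input masks. For the model of Section 2, we know of no earlier width bound that is uniform in $\zeta$, and of no lower bound in terms of $T$.

**Wide networks and noise.** Our upper bound works in the tangent kernel regime (Jacot et al., 2018). We control the kernel by counting changed activations, as in Du et al. (2019) and Song & Yang (2019). Our use of ReLU homogeneity to bound a squared distance is in the spirit of Ji & Telgarsky (2020). Oberweis & Cayci (2025) bound the exit time from the kernel regime for Langevin dynamics. Cornacchia et al. (2021) show that label noise can kill ReLU neurons. In our lower bound the label is fixed, and the noise comes only from the partitions.

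## 4 Theoretical Results

The limiting kernel of a sub-GCN, called GIST-K by Wolfe et al., is

$$G^\infty=\tfrac1m\,\mathbb E_{\theta\sim\mathcal N(0,I)}\big[J(\theta)J(\theta)^\top\big].$$

We normalize it to be the mean of a sub-GCN's kernel at initialization.

**Assumption 1.** We have $\|\bar A\|\le2$, and $\|\hat x_i\|\le1$ and $|y_i|\le C_y$ for all $i$. Moreover $G^\infty\neq0$, and $y$ lies in the range $\mathcal V$ of $G^\infty$.

This holds in the setting of Wolfe et al., where $G^\infty$ is positive definite. The range condition is necessary for fitting the labels. Indeed, a vector orthogonal to $\mathcal V$ is orthogonal to $h(\theta)=J(\theta)\theta$ for almost every $\theta$, and by continuity for every $\theta$. So all network outputs lie in $\mathcal V$.

Let $\lambda_0$ be the least positive eigenvalue of $G^\infty$. Then $\lambda=m\lambda_0$ depends only on the data. We call the hyperplanes $\hat x_i^\perp$ with $\hat x_i\ne0$ *walls*. Let $\varphi>0$ be the least sine of the angle between two distinct walls, with $\varphi=1$ if there is only one wall. Put

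$$\rho=1-\frac{\eta\lambda_0}2,\qquad H=m+\min\{1,\eta\zeta\lambda_0\}\,T,\qquad \ell=\log\frac{8nd_1T}\delta .$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $T,\zeta\ge1$, $\delta\in(0,1)$ and $0<\eta\le1/\|G^\infty\|$. There is a constant $C$, depending only on $C_y$, with the following properties.*

*(a) If $d_1\ge C\ell^4n^9mH/(\lambda^4\varphi^2)$, then with probability at least $1-\delta$, for all $t\le T$,*

$$\|y-\hat y(t)\|\le\rho^{\zeta t}\|y-\hat y(0)\|+C\rho^{(\zeta-1)/2}\sqrt{\frac{\ell^5n^5H}{\lambda^4d_1}}.\tag{3}$$

*(b) If $d_1\ge C\ell^3n^4mH^2/\lambda^4$, the same conclusion holds with $H^2$ in place of $H$.*

For the lower bound, take one node with a self-loop, feature $1/4$ and label $1$. With $\bar A=I+D^{-1/2}AD^{-1/2}=2$, we get $h(\theta)=\sigma(\theta)$, $\lambda=1/2$ and $\varphi=1$. This instance satisfies both our assumption and those of Wolfe et al.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds on this instance. Suppose $d_1\ge\max\{m,C\}$, $\eta\le1$, and*

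$$T\ge C\,\frac{d_1}m\log^2d_1,\qquad \eta\zeta\ge4d_1\log(d_1T).$$

*Then $\mathbb E|y-\hat y(T)|^2\ge c$. If $m\ge20$, then $|y-\hat y(T)|\ge0.4$ with probability at least $0.9$.*

Taking $n$ such nodes with orthogonal features gives $n$ copies of these dynamics, and hence an expected squared error of at least $cn$.

The proofs are in Appendices A and B. They have five main steps.

1. Within a round, the sampling errors of the workers sum to zero and are contracted by nearly the same matrix. They therefore nearly cancel at aggregation.
2. Each neuron is driven by a common signal, a martingale, and a bias caused by its influence on its own worker. Bessel's inequality bounds the biases without differentiating through local training.
3. A neuron near at most one wall is controlled by the size of its driving signal, however often it crosses that wall. Homogeneity controls the remaining neurons in aggregate.
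4. The common signal can be read off from the net change in the prediction. This avoids summing errors over rounds, which would cost a second factor of $T$.
5. For Theorem 2, a potential function bounds the time until only $O(m)$ neurons are alive. After that time, a constant fraction of the workers receive no live neuron on average.

**Discussion.** Since $\lambda_0=\lambda/m$, the width in (1) is at least of order $n^4m^4\zeta^2T^2/(\delta^2\lambda^4)$. Since $H\le m+T$, part (b) never asks for more, up to logarithms. Part (a) makes the dependence on $T$ linear, at the price of a higher power of $n$ and the parameter $\varphi$. In both parts, the squared transient contracts by $\rho^{2\zeta}$ per round, compared with $\gamma+(1-\gamma)\rho^\zeta$. The step size can be as large as $m/(4n)$.

On the one-node instance with $T\ge m$, the two theorems locate the threshold at $d_1=\tilde\Theta(mT)$. Each sub-GCN thus needs about one neuron per round, up to constants and logarithms. If $C\ell^4m^2\le d_1\le cmT/\log^2d_1$ and $\eta,\zeta$ are as in Theorem 2, GIST fits the label in its first round and later loses the fit.

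Two limitations remain. First, the neighborhood in (3) is not always smaller than the one stated by Wolfe et al. Ours decays exponentially in $\zeta$ where theirs grows, but ours contains $H$ and larger powers of $n/\lambda$. Second, Theorem 2 uses many local steps. It shows that a sufficient width must be at least of order $\min\{mT,\eta\zeta\}$, up to logarithms, when $\eta\le1$. It does not settle the dependence on $T$ for bounded $\zeta$.

## 5 Conclusion

For two-layer GCNs, a width linear in the number of rounds lets GIST take any number of local steps. Below this width, repeated repartitioning can destroy a model that has already fit its data. It remains to determine the best dependence on $n$, and whether a bounded number of local steps permits much longer training.

## A The Upper Bound

### A.1 Formulation and Constants

Write $N=d_1$ and $L=4n$. Then $\|J(\theta)\|^2\le L$, the map $h$ is $\sqrt L$-Lipschitz, and $\lambda\le L$. Weight components orthogonal to all $\hat x_i$ play no role, so we assume $d\le n$. Put

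$$J_r=J(\theta_{0,r}),\quad G_r=J_rJ_r^\top,\quad \mathbf d_{t,r}=\theta_{t,r}-\theta_{0,r},\quad e_t=\hat y(t)-y,\quad q=\rho^\zeta .$$

Let $e^{(j)}_{t,k}$ be the residual $\hat y^{(j)}-y$ after $k$ local steps of round $t$. Let $j_t(r)$ be the worker of neuron $r$ in that round. Define

$$v_{t,j}=\eta\sum_{k<\zeta}e^{(j)}_{t,k},\qquad U_r(t)=\frac1{\sqrt N}\sum_{s<t}v_{s,j_s(r)},\qquad W(t)=\frac1{m\sqrt N}\sum_{s<t}\sum_jv_{s,j}.$$

These vectors lie in $\mathcal V$. The vector $U_r$ is the signal that drives neuron $r$, and $W$ is the common signal. Set

$$B=C_1\ell\sqrt{\frac nm},\quad V_t=\frac{2(1-q)}{\lambda_0}(q^t\sqrt m+2)B,\quad R=\frac{C_2B}{\lambda_0}\sqrt{\frac{\ell LH}N},\quad \beta=\frac{n^2R^2}\varphi .$$

Let $R_*=R$ in case (a) and $R_*=\sqrt HR$ in case (b).

We fix $C_1$ and then $C_2$ large. Below, $C$ denotes constants that depend only on $C_y$. We have $R^2=4C_1^2C_2^2\ell^3n^2mH/(\lambda^2N)$. Choosing the constant in the width condition last therefore gives, for $c_0$ as small as we wish,

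$$R_*\le\frac{c_0\lambda}n\le1,\qquad \frac{\ell mH}N\le R^2\le1,\qquad\text{and in case (a)}\quad R\le\frac{c_0\lambda\varphi}{n^{7/2}\sqrt\ell}.\tag{4}$$

Since $m+(1-q)T\le H$, summing geometric series gives

$$\sum_{t<T}V_t\le\frac{4BH}{\lambda_0},\qquad \sum_{t<T}V_t^2\le\frac{32B^2H}{\lambda_0^2}.\tag{5}$$

In particular,

$$\sqrt{L/N}\,V_t\le R/4,\qquad \sqrt{L/N}\sum_{t<T}V_t\le\sqrt HR.\tag{6}$$

We use two published inequalities.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $Z_r$ be independent centered $p_1\times p_2$ matrices with $\|Z_r\|\le b$ and $\sum_r\mathbb E\|Z_r\|^2\le v$. Then $\Pr(\|\sum_rZ_r\|\ge s)\le(p_1+p_2)\exp(-s^2/(2v+2bs/3))$.
- **Vector Azuma** (Pinelis, 1994, Theorem 3.5). Let $M_t$ be a Euclidean martingale with $M_0=0$ and increments of norm at most $b_t$. Then $\Pr(\max_t\|M_t\|\ge s)\le2\exp(-s^2/(2\sum_tb_t^2))$.

### A.2 Properties of the Initialization and the Masks

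Call neuron $r$ *far* at time $t$ if $\|\mathbf d_{t,r}\|>12R_*$. For $\hat x_i\ne0$, let $\mathcal B_{t,i}$ consist of the far neurons and the neurons initialized within $13R_*$ of the wall $\hat x_i^\perp$.

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold.*

*(i) For all $r$, both $\|\theta_{0,r}\|^2$ and $\|h(\theta_{0,r})\|^2$ are at most $Cn\ell$. Also $\|e_0\|\le\sqrt mB$ and $\|\frac1N\sum_rG_r-mG^\infty\|\le CL\sqrt{\ell/N}$.*

*(ii) No initial weight lies on a wall. At most $CR_*N$ lie within $13R_*$ of any given wall. At most $C\beta N$ lie within $12R$ of two or more walls.*

*(iii) Let $(w_r)$ be any of the families $a_rh(\theta_{t,r})$, $a_rh(\theta_{0,r})$, $G_r$ and $\mathbb I\{r\in\mathcal B_{t,i}\}$. For all $t<T$ and all $j$,*

$$\Big\|\sum_{r\in S_{t,j}}w_r-\frac1m\sum_rw_r\Big\|\le C\Big(\frac\ell m\sum_r\|w_r\|^2\Big)^{1/2}+C\ell\max_r\|w_r\|.$$

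*The right side is at most $\sqrt NB$ for $a_rh(\theta_{0,r})$, and at most $CL\sqrt{\ell N/m}$ for $G_r$.*

### A.3 Local Training Progress and Weight Movement

Call time $t$ *good* if at most $R_*N$ neurons are far and

$$\|e_t\|\le(q^t\sqrt m+1)B,\qquad \sum_r\|\mathbf d_{t,r}\|^2\le N,\qquad \max_r\|\mathbf d_{t,r}\|\le\sqrt HR .$$

**Lemma 2.** *Suppose the event of Lemma 1 holds and $t<T$ is good. Then, with $\varepsilon=CnR_*/\lambda\le1$,*

$$\eta\sum_{k<\zeta}\|e^{(j)}_{t,k}\|\le V_t\quad\text{for every }j,\tag{7}$$

$$\|e_{t+1}\|\le q\|e_t\|+(1-q)\rho^{(\zeta-1)/2}\varepsilon B,\tag{8}$$

$$\|\Theta_{t+1}\|_F^2-\|\Theta_t\|_F^2\le-2\sum_j\langle v_{t,j},y\rangle.\tag{9}$$

The next lemma compares each neuron's signal with the common one.

**Lemma 3.** *With probability at least $1-\delta/2$, there are numbers $\gamma_r\ge0$ with $\sum_r\gamma_r^2\le mHR^2$ and the following property. If $t\le T$ and $\|v_{s,j}\|\le V_s$ for all $s<t$ and all $j$, then*

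$$\sqrt L\,\|U_r(t)-W(t)\|\le R/4+\gamma_r\quad\text{for all }r.$$

The last lemma is deterministic. It resembles the oscillation bound for Skorokhod's reflection map.

**Lemma 4.** *Let $\theta_{s+1}=\theta_s-aJ(\theta_s)^\top(U_{s+1}-U_s)$, where $a=\pm1$, $U_0=0$ and $\sqrt L\|U_s\|\le2R$ for all $s$. Suppose $\theta_0$ lies on no wall and is within $12R$ of at most one wall. Then $\|\theta_s-\theta_0\|\le12R$ for all $s$. Moreover, the vector $g_s=\theta_s-\theta_0+aJ(\theta_0)^\top U_s$ satisfies $|\langle\theta_0,g_s\rangle|\le24R^2$. It vanishes if no wall is within $12R$ of $\theta_0$.*

### A.4 Convergence of GIST

We prove Theorem 1 on the events of Lemmas 1 and 3. If all times $s<t$ are good, then (8) gives

$$\|e_t\|\le q^t\|e_0\|+\rho^{(\zeta-1)/2}\varepsilon B\le(q^t\sqrt m+1)B.\tag{10}$$

Substituting $\varepsilon$, $R_*$ and $B$ turns the first inequality into the claimed bound. It remains to show by induction that every $t\le T$ is good. Time $0$ is good by Lemma 1.

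Suppose all $s<t$ are good. By (2), (7) and (6), $\max_r\|\mathbf d_{t,r}\|\le\sqrt HR$. In case (b) this bound equals $R_*\le1$, so $t$ is good and the proof is complete.

In case (a), we add to the induction hypothesis that

$$\sqrt L\,\|W(s)\|\le R/2\tag{11}$$

for all $s<t$. This holds at $s=0$. By (6) and (7), $\sqrt L\|W(t)\|\le3R/4$. From now on we omit the time $t$ from $W$, $U_r$ and $\mathbf d_r$.

**Tame and wild neurons.** Call $r$ *tame* if $\gamma_r\le R/4$ and $\theta_{0,r}$ is within $12R$ of at most one wall. Call it *wild* otherwise. By Lemmas 1 and 3 and by (4), the number of wild neurons is at most $C\beta N+16mH\le C\beta N$.

For tame $r$, we have $\sqrt L\|U_r(s)\|\le5R/4$ for all $s\le t$. The partial sums within a round add at most $R/4$. Hence Lemma 4 applies to the whole sequence of local steps of neuron $r$ up to time $t$. In particular, only wild neurons can be far, and their number is at most $C\beta N\le RN$ by (4).

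For every neuron, $\sqrt L\|U_r\|\le R+\gamma_r$. Therefore

$$\sum_rL\|U_r\|^2\le4NR^2.\tag{12}$$

**Replacing $U_r$ by $W$.** For any vectors or matrices $w_r$,

$$\sum_rw_r^\top(U_r-W)=\frac1{\sqrt N}\sum_{s<t}\sum_j\Big(\sum_{r\in S_{s,j}}w_r-\frac1m\sum_rw_r\Big)^{\!\top}v_{s,j}.$$

We apply Lemma 1(iii) and (5), and then use the definition of $R$, the bound $m\lambda_0\le L$, and (4). This gives

$$\Big|\sum_ra_rh(\theta_{0,r})^\top(U_r-W)\Big|\le\frac{4mB^2H}{\lambda_0}\le NR^2,\tag{13}$$

$$\Big\|\sum_rG_r(U_r-W)\Big\|\le\frac{CL\sqrt{\ell m}\,BH}{\lambda_0}\le C\sqrt L\,NR^2.\tag{14}$$

**Total movement.** Write $\mathbf d_r=-a_rJ_r^\top U_r+g_r$. Summing (9) gives

$$\|\Theta_t\|_F^2-\|\Theta_0\|_F^2\le-2m\sqrt N\langle W,y\rangle .$$

Since $J_r\theta_{0,r}=h(\theta_{0,r})$, inequality (13) yields

$$\begin{aligned}\sum_r\|\mathbf d_r\|^2&=\|\Theta_t\|_F^2-\|\Theta_0\|_F^2+2\sum_ra_rh(\theta_{0,r})^\top U_r-2\sum_r\langle\theta_{0,r},g_r\rangle\\&\le2m\sqrt N\langle W,e_0\rangle+2NR^2+2\sum_r|\langle\theta_{0,r},g_r\rangle|.\end{aligned}$$

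The first term is at most $2m^{3/2}\sqrt{N/L}\,RB\le2NR^2$, because $H\ge m$. By Lemma 4, each tame neuron contributes at most $48R^2$ to the last term. For a wild neuron, $\|g_r\|\le\|\mathbf d_r\|+\sqrt L\|U_r\|$, so

$$2|\langle\theta_{0,r},g_r\rangle|\le\tfrac12\|\mathbf d_r\|^2+3\|\theta_{0,r}\|^2+L\|U_r\|^2 .$$

Move the terms $\frac12\|\mathbf d_r\|^2$ to the left side. By (12), Lemma 1(i) and (4),

$$\sum_r\|\mathbf d_r\|^2\le CNR^2+Cn\ell\beta N\le Cn\ell\beta N\le N.\tag{15}$$

Thus $t$ is good.

**The common signal.** It remains to prove (11) at time $t$. Define the linearization errors

$$f_r=a_r\big(h(\theta_{t,r})-h(\theta_{0,r})\big)+G_rU_r .$$

They satisfy $\|f_r\|\le\sqrt L(\|\mathbf d_r\|+\sqrt L\|U_r\|)$. There are three kinds of neuron.

- A tame neuron with no wall within $12R$ has $f_r=0$.
- The other tame neurons number at most $CnRN$, and each has $\|f_r\|\le14\sqrt LR$.
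- The wild neurons contribute at most $C\sqrt L\sqrt{\beta N}\sqrt{n\ell\beta N}$ in total, by Cauchy–Schwarz, (12) and (15).

Hence $\sum_r\|f_r\|\le C\sqrt{Ln\ell}\,\beta N$. Now

$$\sum_rG_rU_r=\sum_rf_r-m\sqrt N(e_t-e_0),$$

and $\|e_t-e_0\|\le3\sqrt mB$ by (10). Since $W\in\mathcal V$, Lemma 1(i) and (4) give $\|\sum_rG_rW\|\ge N\lambda\|W\|/2$. Combining these facts with (14),

$$\sqrt L\,\|W\|\le\frac{6B\sqrt{Lm}}{\lambda_0\sqrt N}+\frac{CL\sqrt{n\ell}\,\beta}\lambda\le\Big(\frac6{C_2}+Cc_0\Big)R\le\frac R2 .$$

This closes the induction and proves Theorem 1. ∎

### A.5 Proof of Lemmas

**Proof of Lemma 1.** The first two bounds in (i) are Gaussian tail bounds. Vector Azuma applied to the signs $a_r$ then gives $\|\hat y(0)\|\le C\ell\sqrt n/m$, which bounds $e_0$. The kernel bound is matrix Bernstein with $\|G_r\|\le L$.

The signed distance from an initial weight to a wall is standard Gaussian. The signed distances to two distinct walls have joint density at most $1/(2\pi\varphi)$. So the two counts in (ii) are binomial, with means at most $CR_*N$ and $C\beta N$. Both $R_*N$ and $\beta N$ are at least $\ell$ by (4), and Bernstein's inequality gives (ii).

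Each family in (iii) is determined before the partition of round $t$ is drawn. Apply matrix Bernstein conditionally to $(\mathbb I\{r\in S_{t,j}\}-1/m)w_r$. The two special cases follow from (i) and $N\ge\ell m$.

The number of events is polynomial in $n$, $N$ and $T$, so a union bound finishes the proof. ∎

**Proof of Lemma 2.** Let $\xi_j=e^{(j)}_{t,0}-e_t$. Then $\sum_j\xi_j=0$. Since $t$ is good and $h$ is $\sqrt L$-Lipschitz,

$$\sum_r\|h(\theta_{t,r})\|^2\le Cn\ell N,\qquad \max_r\|h(\theta_{t,r})\|^2\le Cn(\ell+H)\le CnN/m .$$

Lemma 1(iii) gives $\|\xi_j\|\le B$ for $C_1$ large. Hence $\|e^{(j)}_{t,0}\|\le(q^t\sqrt m+2)B$. Also $|\mathcal B_{t,i}|\le CR_*N$ and $R_*N/m\ge\ell$, so $|\mathcal B_{t,i}\cap S_{t,j}|\le CR_*N/m$.

We prove $\|e^{(j)}_{t,k}\|\le\rho^k\|e^{(j)}_{t,0}\|$ by induction on $k$. If this holds up to some $k<\zeta$, then $\eta\sum_{k'\le k}\|e^{(j)}_{t,k'}\|\le V_t$. By (6), each neuron of the worker moves at most $R/4$ during the first $k+1$ steps. So a neuron outside $\mathcal B_{t,i}$ stays strictly on its initial side of $\hat x_i^\perp$ during these steps.

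Let $D_r$ be the diagonal activation matrix of neuron $r$ after $k$ steps. Let $\tilde D_r$ be the diagonal matrix of secant slopes of $\sigma$ over the next step, with the current activation used where the argument does not change. Its entries lie in $[0,1]$, and we have exactly

$$e^{(j)}_{t,k+1}=(I-\eta\tilde G)e^{(j)}_{t,k},\qquad \tilde G=\bar A\Big(\frac1N\sum_{r\in S_{t,j}}\tilde D_r\hat X\hat X^\top D_r\Big)\bar A^\top .$$

Replacing $D_r$ and $\tilde D_r$ by the initial activations changes each entry of the bracket by at most $CR_*/m$. By Lemma 1 and (4),

$$\|\tilde G-G^\infty\|\le\frac{CnR_*}m+CL\sqrt{\frac\ell{mN}}\le\frac{\varepsilon\lambda_0}2.\tag{16}$$

All residuals lie in $\mathcal V$, so we may compress $I-\eta\tilde G$ to $\mathcal V$. There its norm is at most $1-\eta\lambda_0+\eta\lambda_0/2=\rho$. This completes the induction and proves (7).

Let $P_j$ be the product of the $\zeta$ compressed matrices of worker $j$, and let $P=(I-\eta G^\infty)^\zeta$ on $\mathcal V$. Then $\|P_j\|\le q$. Telescoping the product and using (16),

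$$\|P_j-P\|\le\zeta\rho^{\zeta-1}\varepsilon(1-\rho)\le\varepsilon\rho^{(\zeta-1)/2}(1-q).$$

The last step is the AM–GM inequality $\sum_{k<\zeta}\rho^k\ge\zeta\rho^{(\zeta-1)/2}$. Since $\sum_j\xi_j=0$,

$$e_{t+1}=\frac1m\sum_jP_je_t+\frac1m\sum_j(P_j-P)\xi_j ,$$

which gives (8).

Finally, let $\hat G$ be $\tilde G$ with $D_r$ in place of $\tilde D_r$. It also satisfies (16), so $\eta\|\hat G\|\le2$. Because $J(\theta)\theta=h(\theta)$, a local step with residual $e$ changes $\sum_{r\in S_{t,j}}\|\theta_r\|^2$ by

$$-2\eta\langle e,e+y\rangle+\eta^2e^\top\hat Ge\le-2\eta\langle e,y\rangle .$$

Summing over steps and workers gives (9). ∎

**Proof of Lemma 3.** Put

$$\tilde v_{s,j}=v_{s,j}\,\mathbb I\{\|v_{s,j}\|\le V_s\},\qquad z_{s,r}=\sum_j\big(\mathbb I\{r\in S_{s,j}\}-\tfrac1m\big)\tilde v_{s,j}.$$

Under the hypothesis of the lemma, $U_r(t)-W(t)=N^{-1/2}\sum_{s<t}z_{s,r}$. Let $\mathbb E_s$ denote expectation given everything before the partition of round $s$, and put $b_{s,r}=\mathbb E_sz_{s,r}$.

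The martingale differences $z_{s,r}-b_{s,r}$ have norm at most $4V_s$. By vector Azuma and (5), with probability at least $1-\delta/2$,

$$\sqrt{L/N}\,\Big\|\sum_{s<t}(z_{s,r}-b_{s,r})\Big\|\le R/4\quad\text{for all }r\text{ and all }t\le T,$$

provided $C_2$ is large.

For fixed $s$ and $j$, the variables $\mathbb I\{r\in S_{s,j}\}-1/m$ are conditionally orthogonal in $r$, with variance at most $1/m$. Bessel's inequality, applied to each coordinate of $\tilde v_{s,j}$, gives

$$\sum_r\Big\|\mathbb E_s\big[(\mathbb I\{r\in S_{s,j}\}-\tfrac1m)\tilde v_{s,j}\big]\Big\|^2\le\frac{V_s^2}m .$$

Set $\gamma_r=\sqrt{L/N}\sum_{s<T}\|b_{s,r}\|$. Minkowski's inequality over $j$ and $s$, followed by (6), gives

$$\Big(\sum_r\gamma_r^2\Big)^{1/2}\le\sqrt{mL/N}\sum_{s<T}V_s\le\sqrt{mH}\,R.\qquad∎$$

**Proof of Lemma 4.** We use induction on $s$. The iterates before $s$ are within $12R$ of $\theta_0$, so they stay on their initial side of every more distant wall. If no wall is near, $J$ has been constant and the claims follow.

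Otherwise let $\nu$ be a unit normal of the near wall, and put $z_s=\langle\theta_s,\nu\rangle$. On the earlier iterates, $J$ depends only on $\mathrm{sign}(z)\in\{-1,0,1\}$. Only rows of $\hat X$ parallel to $\nu$ can have changed activation, so $g_s$ is a multiple of $\nu$. If the sign has never changed, then $g_s=0$ and we are done.

Suppose it has changed. The first change was reached using $J(\theta_0)$ alone, so $|z_0|\le2R$. Just after the most recent change, $|z|$ was at most the length of one step, which is at most $4R$. Since then $J$ has been constant, so $z$ has moved by at most $4R$. Thus $|z_s-z_0|\le10R$ and $\|g_s\|\le12R$. It follows that $|\langle\theta_0,g_s\rangle|=|z_0|\,\|g_s\|\le24R^2$.

The component of $\theta_s-\theta_0$ orthogonal to $\nu$ has norm at most $2R$. Hence $\|\theta_s-\theta_0\|\le12R$. ∎

## B The Lower Bound

### B.1 Formulation on One Node

We keep $N=d_1$, but otherwise the notation here is independent of Appendix A. All constants are absolute. Put $\omega=(NT)^{-4}$, so that $(1-\eta/N)^\zeta\le\omega$.

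Neuron $r$ is *alive* if $\theta_r\ge0$. A dead neuron has zero gradient and stays dead. We call a neuron positive or negative according to $a_r$. Its contribution to its worker's output is $u_r=a_r\sigma(\theta_r)/\sqrt N$.

Throughout, we condition on the initial event $\|u\|^2\le N$. By Markov's inequality it has probability at least $1-1/N$. Given this event, $\mathbb E|1-\hat y(0)|\le4$.

Fix a round $t<T$. Let $K$ be the number of live neurons at its start, let $k=K/m$, and let $D$ be the number that die during the round. Worker $j$ starts with $K_j$ live neurons and output $o_j$. It ends with $K_j'=K_j-D_j$ live neurons, contributions $u_r'$ and output $o_j'$. Define

$$\Delta_j=\frac{k(1-o_j)}{K_j},\qquad Z_j=(D_j+\omega K_j)|\Delta_j|,\qquad F_j=k^2\sum_{r\in S_{t,j}}(u_r'^2-u_r^2),$$

with $\Delta_j=0$ if $K_j=0$. The quantity $\Delta_j/k$ is the common shift that would fit the label if no neuron died. We add a subscript $t$ to $K$, $k$ and $D$ only in Section B.3, where several rounds are compared.

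### B.2 Local Training and the Potential

**Lemma 5.** *The output $o_j'$ lies between $o_j$ and $1$. Only neurons with $a_r\Delta_j<0$ can die, and $F_j\le k^2$. If $K_j'=0$, then $o_j'=0$. Otherwise $|1-o_j'|\le3N^{-3}$, all surviving contributions shift by the same amount $\Gamma_j/k$, the sign of $\Gamma_j$ is that of $\Delta_j$, and*

$$K_j'|\Gamma_j-\Delta_j|\le Z_j,\qquad F_j\le2k\Gamma_j-\tfrac12K_j'\Gamma_j^2-\tfrac14K_j\Delta_j^2.\tag{17}$$

The next lemma shows that no configuration of weights can remove the partition noise.

**Lemma 6.** *Let $k=K/m\ge1$ and $b\ge1/2$. From a list of at most $K$ real numbers, select each independently with probability $1/m$. The sum $Y$ of the selected numbers satisfies $\Pr(|b-Y|\ge c/\sqrt k)\ge c$.*

For constants $\kappa$ and $\epsilon$, put $z_r=k|u_r|$ and define the potential

$$\Psi=1+\sum_{r\text{ alive}}\big(2-e^{-\kappa z_r}+\epsilon z_r^2\big).$$

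Let $\mathbb E_t$ denote expectation given the state at the start of round $t$.

**Lemma 7.** *There are constants $\kappa\ge1$, $\epsilon\in(0,1)$ and $c,C,k_0>0$ such that, whenever $k\ge k_0$,*

$$\mathbb E_t\log\Psi_{t+1}-\log\Psi_t\le-\frac ck+C\log k\,\Big(\frac{\mathbb E_tD}K+|1-\hat y(t)|\Big).$$

### B.3 Collapse of GIST

We now prove Theorem 2.

**Reaching $O(m)$ live neurons.** A worker without survivors either lost at least $k_t/2$ neurons or started with fewer than $k_t/2$. The second event has probability at most $e^{-k_t/8}$, by Chernoff's bound. Lemma 5 therefore gives

$$\mathbb E_t|1-\hat y(t+1)|\le2\,\mathbb E_tD_t/K_t+e^{-k_t/8}+3N^{-3}.\tag{18}$$

Let $\tau$ be the minimum of $T$ and the first time at which $k_t<k_0$. We sum Lemma 7 over $t<\tau$. We have $\Psi\ge1$, $\log\Psi_0\le C\log N$, and

$$\sum_{t<\tau}D_t/K_t\le\sum_{i\le N}1/i .$$

Since $k_t$ is nonincreasing, each term $\log k_t\,|1-\hat y(t)|$ with $t\ge1$ can be bounded using (18) for the preceding round. We obtain

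$$c\,\mathbb E\sum_{t<\tau}\frac1{k_t}\le C\log^2N+C\,\mathbb E\sum_{t<\tau}\log k_t\,\big(e^{-k_t/8}+3N^{-3}\big).$$

Here $k_0\le k_t\le N/m$. After enlarging $k_0$, the last term is at most half of the left side. Hence

$$\mathbb E\tau\le C(N/m)\log^2N .$$

By Markov's inequality, with probability at least $0.95$, at most $k_0m$ neurons are alive from time $T/2$ onward. This probability includes the initial conditioning.

Given such a state at the start of the last round, each worker receives no live neuron with probability at least $(1-1/m)^{k_0m}\ge4^{-k_0}$. Every final output is at most $1+3N^{-3}$. So the conditional mean of $1-\hat y(T)$ is at least $4^{-k_0}-3N^{-3}$. Jensen's inequality proves the first claim.

**Reaching $m/2$ live neurons.** Let $m\ge20$ and $m/2<K\le k_0m$. We claim that at least $cm$ neurons die in expectation during the next two rounds. In this paragraph and the next two, groups are described by which of these $K$ neurons they contain.

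Suppose at least $K/2$ of them are negative. Each is alone in its group with probability at least $4^{-k_0}$. It then dies by Lemma 5, since its output cannot be near $1$.

Otherwise, there are at least $cm^5$ ways to choose a triple and a disjoint pair of positive neurons. With probability at least $cm^{-2}$, the triple forms one group in the first round and the members of the pair form two singletons. The singletons then end within $3N^{-3}$ of $1$. The smallest member of the triple, with ties broken by index, ends at some $u\le0.34$. With conditional probability at least $cm^{-2}$, this neuron and the pair form one group in the second round. It is then dead after that round. If it survived, all three would survive, and its final contribution would be $(2u-1)/3+O(N^{-3})<0$. The dead neuron determines the triple and the pair through its two groups, so no death is counted twice. This proves the claim.

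The expected number of further rounds until $K\le m/2$, stopped at time $T$, is therefore $O(1)$. By Markov's inequality, $K_T\le m/2$ with overall probability at least $0.9$. In that case at most half of the workers end with a nonzero output. Thus $\hat y(T)\le\frac12+3N^{-3}\le0.6$. ∎

### B.4 Proof of Lemmas

**Proof of Lemma 5.** A local step at output $o$ shifts each live contribution by $\frac\eta N(1-o)$. A contribution that crosses zero is replaced by zero, and its neuron dies. Since $\eta K_j/N\le1$, the output moves toward $1$ without overshooting. So no shift has the sign opposite to $1-o_j$.

If a neuron survives the round, every step multiplies $|1-o|$ by at most $1-\eta/N$. Hence $|1-o_j'|\le\omega|1-o_j|$.

Let $s=\Gamma_j/k$ be the total shift. Each surviving contribution changes by $s$, and each dying one changes by an amount between $0$ and $s$. Hence

$$K_j'|s|\le|o_j'-o_j|\le K_j|s| .$$

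This gives $K_j'|\Gamma_j|\le K_j|\Delta_j|$ and $|\Gamma_j|\ge(1-\omega)|\Delta_j|$, which imply the first part of (17).

Since $s(1-o_j')\ge0$,

$$\sum(u_r'^2-u_r^2)=2so_j'-\sum(u_r'-u_r)^2\le2s-\max\Big\{K_j's^2,\ \frac{(o_j'-o_j)^2}{K_j}\Big\}.$$

Bounding the maximum below by the average, and using $(1-\omega)^2\ge1/2$, gives the second part of (17). The right side is also at most $2s-s^2\le1$. Without survivors, $F_j\le0$. So $F_j\le k^2$ in all cases.

Consequently $\|u\|^2\le N+mT$ at the start of every round, and $|1-o_j|\le3NT$. If there is a survivor, it follows that $|1-o_j'|\le3NT\omega\le3N^{-3}$. ∎

**Proof of Lemma 6.** Call a number *large* if its modulus exceeds $k^{-1/2}$.

Suppose there are at least $m$ large numbers. Fix $m$ of them, and condition on the sum $Y'$ selected from all the others. Selecting none of the fixed numbers has probability at least $1/4$, and so does selecting exactly one. If $|b-Y'|\ge\frac12k^{-1/2}$, use the first event. Otherwise use the second. In both cases $|b-Y|\ge\frac12k^{-1/2}$.

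Suppose there are fewer than $m$ large numbers. With probability at least $1/4$, none is selected. The sum $Y'$ selected from the small numbers is independent of this event. Let $\mu$ and $v$ be its mean and variance. Cauchy–Schwarz gives $v\ge\mu^2/(2k)$. Hence

$$s^2:=\mathbb E(b-Y')^2=(b-\mu)^2+v\ge\frac1{32k}.$$

Moreover,

$$\mathbb E(b-Y')^4\le8(b-\mu)^4+8(3v^2+v/k)\le Cs^4 .$$

The Paley–Zygmund inequality applied to $(b-Y')^2$ finishes the proof. ∎

**Proof of Lemma 7.** Write $\mathbb E=\mathbb E_t$ and $\hat y=\hat y(t)$, and put

$$Q=\frac1K\sum_rz_r^2,\qquad Z=\sum_jZ_j,\qquad \Lambda=\sum_jK_j\Delta_j^2 .$$

Then $K(1+\epsilon Q)\le\Psi\le3K(1+Q)$. Let $\Psi^+$ be the potential after the round, computed with the old value of $k$. Since $k$ cannot increase, $\Psi_{t+1}\le\Psi^+$.

Lemma 5 gives $\Psi^+\le\Psi+K+mk^2\le(2+k)\Psi$. This proves the lemma when $|1-\hat y|>1/2$. Assume from now on that $|1-\hat y|\le1/2$.

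*The exponential part.* For all real $w$, we have $1-e^{-w}\le w-\frac14\min\{w^2,1\}$. Define

$$\psi_r(s)=e^{-\kappa z_r}\big(\kappa s-\tfrac14\min\{\kappa^2s^2,1\}\big).$$

This function is $2\kappa$-Lipschitz and vanishes at $0$. The term $2-e^{-\kappa z_r}$ of a survivor in worker $j$ increases by at most $\psi_r(a_r\Gamma_j)$. The term of a dying neuron increases by at most $0=\psi_r(0)$. Write $\Delta_{(r)}$ for the value of $\Delta_j$ at the worker of $r$. By (17), the total increase of these terms is at most

$$\sum_{r\text{ alive}}\psi_r(a_r\Delta_{(r)})+4\kappa Z .$$

The number $M$ of live companions of $r$ is $\mathrm{Bin}(K-1,1/m)$. With $\nu=(1-1/m)^K\le e^{-k}$, we have

$$p:=\mathbb E\frac1{1+M}=\frac{1-\nu}k .$$

Given $M$, the companions' contributions have mean sum $M(m\hat y-u_r)/(K-1)$. Put $\alpha=(1-p)K/(K-1)$. Since $1/K\le p\le1/k$, we have $\alpha\in[1-1/k,1]$. Then

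$$\mathbb E\Delta_{(r)}=1-\nu-\alpha\hat y-u_r(1-\nu-\alpha/m).$$

Since $a_ru_r=z_r/k$ and $1-\nu-\alpha/m\ge1/4$,

$$\mathbb E[a_r\Delta_{(r)}]\le\frac{2-z_r/4}k+|1-\hat y|.\tag{19}$$

If $z_r<12$, then $1-u_r\ge1/2$ for $k_0$ large. Apply Lemma 6 with $b=1-u_r$, and note that $\Pr(1+M>2k)\le C/k$. This gives

$$\Pr\big(|\Delta_{(r)}|\ge c_1/\sqrt k\big)\ge c_1$$

for an absolute $c_1\in(0,1)$. Fix $\kappa=12/c_1^3$. For $k\ge\kappa^2$ it follows that $\frac14\mathbb E\min\{\kappa^2\Delta_{(r)}^2,1\}\ge3\kappa/k$.

Use this bound together with (19) when $z_r<12$, and use (19) alone when $z_r\ge12$. In both cases,

$$\mathbb E\psi_r(a_r\Delta_{(r)})\le-e^{-\kappa z_r}/k+\kappa|1-\hat y| .$$

By Jensen's inequality, the expected increase of the exponential part is at most

$$-me^{-\kappa\sqrt Q}+\kappa K|1-\hat y|+4\kappa\,\mathbb EZ.\tag{20}$$

*The quadratic part.* Call worker $j$ *regular* if $K_j\ge k/2$ and $K_j'\ge K_j/2$. For such a worker, (17) gives $2k\Gamma_j\le2k\Delta_j+8Z_j$. Also $2k\Delta_j=2k(1-o_j)+2(k-K_j)\Delta_j$. By (17) and Young's inequality,

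$$F_j\le2k(1-o_j)-\tfrac18K_j\Delta_j^2+16(k-K_j)^2/k+8Z_j.\tag{21}$$

Let $P_j$ be the number of live positive neurons that worker $j$ receives, and put $I_j=2k^2/\max\{1,P_j\}$. Every worker with $K_j\ge1$ satisfies

$$F_j\le I_j-\tfrac14K_j\Delta_j^2 .$$

If there are survivors, this follows from (17), because $\Gamma_j>0$ implies $K_j'\ge P_j$. If there are none, then $F_j\le-k^2o_j^2/K_j\le k^2/K_j-\frac12K_j\Delta_j^2$. Adding $\frac18K_j(\Delta_j+8)^2\ge0$ gives

$$F_j\le2k(1-o_j)-\tfrac18K_j\Delta_j^2+8K_j+I_j.\tag{22}$$

This also holds when $K_j=0$. We use (21) for regular workers and (22) for the others.

Workers with $K_j<k/2$ contribute at most $m(4k+2k^2)e^{-k/8}\le m$ in expectation to the sum of $8K_j+I_j$. Each remaining irregular worker has $D_j>K_j/2\ge k/4$. So there are at most $4D/k$ of them, and their terms $8K_j$ sum to at most $16D$.

To bound their terms $I_j$, let $mk_+$ be the total number of live positive neurons. The values $z_r$ of these neurons sum to at least $K\hat y\ge K/2$. Cauchy–Schwarz gives $k/k_+\le4Q$. There are two cases.

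- If $k_+\ge24\log k$, then $\Pr(P_j<k_+/2)\le k^{-3}$. The expected sum is at most $(4k^2/k_+)(4\,\mathbb ED/k)+2m/k$.
- If $k_+<24\log k$, the expected sum is at most $8k\,\mathbb ED\le192(k/k_+)\log k\;\mathbb ED$.

In both cases it is at most $CQ\log k\;\mathbb ED+m$. Finally, $\mathbb E(k-K_j)^2\le k$ and $\sum_jk(1-o_j)=K(1-\hat y)$. Therefore

$$\mathbb E\sum_jF_j\le2K|1-\hat y|-\tfrac18\mathbb E\Lambda+8\,\mathbb EZ+18m+C(1+Q)\log k\;\mathbb ED.\tag{23}$$

*Combining the two parts.* Given the sizes $K_j$, each worker holds a uniform subset of the live neurons. The conditional variance of $ko_j$ is thus

$$\frac{K_j(K-K_j)}{K-1}\,(Q-\hat y^2).$$

Let $m'$ be the number of workers with $K_j\ge1$. Dividing by $K_j$ and summing over these workers gives

$$\mathbb E\Lambda\ge(\mathbb Em'-1)(Q-\hat y^2)\ge\frac m4(Q-3),$$

where we used $\mathbb Em'=m(1-\nu)$ and $m\ge2$.

Since $D_j+\omega K_j\le2K_j$, Young's inequality gives

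$$(4\kappa+8\epsilon)Z\le\frac\epsilon{16}\Lambda+C(D+\omega K),$$

where $C$ depends on $\kappa$ and $\epsilon$. For $k_0$ large, $C\omega K\le\epsilon m$. Adding (20) to $\epsilon$ times (23), we obtain

$$\mathbb E\Psi^+-\Psi\le-me^{-\kappa\sqrt Q}+\epsilon m\Big(20-\frac Q{64}\Big)+C\log k\,\big((1+Q)\,\mathbb ED+K|1-\hat y|\big).$$

Choose $\epsilon=\frac1{40}e^{-\kappa\sqrt{2560}}$. If $Q\le2560$, the first two terms sum to at most $-\epsilon m(20+Q/64)$. If $Q>2560$, they sum to at most $-\epsilon mQ/128$. In either case the sum is at most $-cm(1+Q)$.

Divide by $\Psi$, which is within constant factors of $K(1+Q)$. The lemma follows from $\log\Psi^+-\log\Psi\le(\Psi^+-\Psi)/\Psi$. ∎
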